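# How Little Does It Take for Compression to Break Sensitivity Analysis?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensitivity analysis for off-policy evaluation assumes a bound on how far a hidden confounder can move the odds of an action. Wang, Chen, Sheng and Yao [2026] proved that compressing the state can invalidate this bound. Their examples, like the classical examples of association created by pooling, are verified by evaluating mixtures of per-state policies. We prove their theorem without evaluating any such mixture. The state is chosen to be a function of the confounder, so compression changes no action probability and only allows more of them to be compared. The example consists of the three odds $1/3,\ 1,\ 3$. It also proves the last clause of the theorem, that amplification need not violate the marginal sensitivity model or destroy coverage, and no example with fewer support points can do both. We also give a shorter proof of their continuity theorem, with a stronger bound.

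## 1 Introduction

Off-policy evaluation cannot in general identify a policy's value when logged actions depend on a hidden variable. Sensitivity analysis instead limits the strength of that dependence and reports the values consistent with the limit [Rosenbaum, 2002, Tan, 2006, Kallus and Zhou, 2020]. Wang et al. [2026] asked whether a limit that holds for the raw state still holds for a compressed state. Their main theorem says that it need not. How much construction does this answer require?

Their full proof specifies two $3\times2$ tables, derives four conditional weights, evaluates two mixtures, and compares $4489/529$ with $12/7$. The simplest earlier argument that we know is their second example, which mixes two states with opposite weights and is of the type studied by Yule [1903]. Both examples violate the marginal sensitivity model, so neither shows that amplification can occur without such a violation, as the theorem's last clause asserts.

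We show that mixing is unnecessary. Our contributions are:

- We prove every clause of their main theorem with one three-point example whose sensitivity levels are read off directly (Theorem 1).
- We show that three points are the fewest possible, and that the same construction attains every pair of raw and amplified levels (Proposition 2).
- We shorten the proof of their other theorem, the continuity bound, and remove its smallness hypothesis (Theorem 3).

No proof below relies on a result from their paper.

## 2 Preliminaries

**Confounded decision problem.** We use the setting of Wang et al. [2026]. A one-step data-generating process (DGP) consists of a state $S$, a hidden confounder $U$, an action $A\in\{0,1\}$ and a reward $R$. Its propensities are $\pi_b(1\mid s,u)=P(A=1\mid s,u)\in(0,1)$. A *compression* is a deterministic map $Z=\phi(S)$. A target policy $\pi_e$ depends on the state through $Z$ and has value

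$$V=\mathbb E\Big[\sum_a\pi_e(a\mid Z)\,\mathbb E[R\mid S,A=a,U]\Big].$$

Write $\operatorname{odds}(p)=p/(1-p)$. For an observed variable $X$ and a hidden variable $W$, the *pairwise level* is

$$\Gamma(X;W)=\sup_{x,w,w'}\frac{\operatorname{odds}P(A=1\mid x,w)}{\operatorname{odds}P(A=1\mid x,w')}.$$

As in their paper, only supported pairs $(x,w)$ and $(x,w')$ are compared, and extrema are essential extrema for non-discrete variables. The three levels of interest are

$$\Gamma_{\mathcal S}=\Gamma(S;U),\qquad \Gamma_{\mathcal Z}=\Gamma(Z;U),\qquad \Gamma^\dagger_{\mathcal Z}=\Gamma(Z;U^\dagger),\quad\text{where }U^\dagger=(S,U).$$

The *true compressed DGP* $P^\dagger$ is the original process with $Z$ regarded as observed and $U^\dagger$ as hidden. Its value is $V$.

**Causal sensitivity analysis.** Call a DGP with observed state $Z$ *compatible* if it reproduces the true law of $(Z,A,R)$. For $g\ge1$, there are two classes of compatible DGPs:

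- The *pairwise class* $\mathcal R(g,\mathcal Z)$ requires pairwise level at most $g$.
- The *marginal class* $\mathcal M(g,\mathcal Z)$ requires all action odds in cell $z$ to be within a factor $g$ of $\operatorname{odds}P(A=1\mid z)$.

Both classes are nonempty, because the hidden variable can be redrawn independently of $(A,R)$ given $Z$. The *interval* of a class runs from the infimum to the supremum of its members' values. Its *coverage guarantee* is that it contains $V$ whenever the class contains $P^\dagger$.

## 3 Three Points Suffice to Break the Pairwise Model

**Amplification without mixing.** Compression does two things. It averages propensities over the merged states, and it permits comparisons between propensities that previously belonged to different states. If $S$ is a function of $U$, there is nothing to average, and the second effect can be seen alone.

**Theorem 1** (Amplification; Wang et al., 2026, Theorem 1)**.**

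*(a) For some one-step confounded decision problem and some deterministic compression, $\Gamma_{\mathcal Z}>\Gamma_{\mathcal S}$.*

*(b) For every problem and compression, $\Gamma^\dagger_{\mathcal Z}\ge\Gamma_{\mathcal Z}$. Hence $\Gamma_{\mathcal Z}>\Gamma_{\mathcal S}$ implies $P^\dagger\notin\mathcal R(\Gamma_{\mathcal S},\mathcal Z)$, so the coverage guarantee of that class does not apply.*

*(c) The inequality $\Gamma_{\mathcal Z}>\Gamma_{\mathcal S}$ implies neither that $P^\dagger\notin\mathcal M(\Gamma_{\mathcal S},\mathcal Z)$ nor that the interval of either class misses $V$.*

*Proof.* Let $U$ be uniform on $\{1,2,3\}$, and set

$$P(A=1\mid U)=U/4,\qquad S=\mathbf 1\{U=3\},\qquad \phi\equiv0,\qquad R=A.$$

The action odds at $U=1,2,3$ are

$$\underbrace{\tfrac13,\quad 1,}_{S=0}\qquad \underbrace{3}_{S=1}.$$

(a) Given $S$, only the first two odds can be compared, so $\Gamma_{\mathcal S}=3$. Given the constant $Z$, all three can be compared, so $\Gamma_{\mathcal Z}=9$.

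(b) In any problem, $P(A=1\mid Z,U)=\mathbb E[\pi_b(1\mid S,U)\mid Z,U]$ lies between the extreme values of $\pi_b(1\mid S,U)$ in the same cell of $Z$. Since odds is increasing, $\Gamma_{\mathcal Z}\le\Gamma^\dagger_{\mathcal Z}$. Membership of $P^\dagger$ in $\mathcal R(\Gamma_{\mathcal S},\mathcal Z)$ would therefore force $\Gamma_{\mathcal Z}\le\Gamma_{\mathcal S}$.

(c) In the example, $P(A=1\mid Z)=1/2$ has odds $1$. All three odds are within a factor $3$ of $1$, so $P^\dagger\in\mathcal M(3,\mathcal Z)$. Since $R=A$, every compatible DGP has value $\pi_e(1\mid 0)$, so both intervals equal $\{V\}$. $\square$

**What has been simplified.** Table 1 compares the constructions. The one-line averaging argument in (b) is the same as that of Wang et al. The saving is in (a) and (c).

*Table 1: Examples for Theorem 1. The first two have $\Gamma_{\mathcal Z}>\Gamma_{\mathcal S}^2$, which rules out marginal-class membership by Proposition 2.*

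| Construction | Supported pairs $(s,u)$ | Mixtures evaluated for $\Gamma_{\mathcal Z}$ | $\Gamma_{\mathcal S}$ | $\Gamma_{\mathcal Z}$ | Proves (c) |
|---|---|---|---|---|---|
| Wang et al., Appendix A | 6 | 2 | $12/7$ | $(67/23)^2$ | No |
| Wang et al., two-state example | 4 | 2 | $1$ | $(41/9)^2$ | No |
| This paper | 3 | 0 | $3$ | $9$ | Yes |

The construction cannot be made smaller, and it works for arbitrary levels.

**Proposition 2** (Minimal support and attainable levels)**.**

*(i) Every problem with $\Gamma_{\mathcal Z}>\Gamma_{\mathcal S}$ and $P^\dagger\in\mathcal M(\Gamma_{\mathcal S},\mathcal Z)$ has at least three supported pairs $(s,u)$.*

*(ii) For all $1\le g<G<\infty$, some three-point problem has $\Gamma_{\mathcal S}=g$ and $\Gamma_{\mathcal Z}=G$. If $G\le g^2$, it can be chosen with $P^\dagger\in\mathcal M(g,\mathcal Z)$. If $G>g^2$, no problem with these levels has that property.*

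The proof, in Appendix A, replaces the three odds by $1,g,G$.

**Remark 1** (Full support)**.** Theorem 1 does not depend on unsupported pairs or on a three-valued confounder. Let $U$ be a fair bit, let $S$ be $U$ flipped independently with probability $1/3$, and put $\pi_b(1\mid s,u)=(1+s+u)/4$. Keep $\phi\equiv0$ and $R=A$. The odds are $1/3,1$ at $s=0$ and $1,3$ at $s=1$, so $\Gamma_{\mathcal S}=3$. The latent propensities are $1/3$ and $2/3$, so $\Gamma_{\mathcal Z}=4$. The proof of (c) is unchanged.

**Remark 2** (Coverage can actually fail)**.** In the three-point example, change the reward to $R=\mathbf 1\{U=3\}$ and let the target always take action $1$. Then $V=1/3$. The marginal interval still covers $V$, since membership of $P^\dagger$ does not depend on the reward. The pairwise interval at level $3$ has lower endpoint at least $3/8$ and misses $V$ (Appendix B).

## 4 How Fast Can Amplification Grow?

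The second theorem of Wang et al. limits amplification when $U$ has little effect on the state distribution within each cell. Their proof perturbs both latent propensities away from reference mixtures and then controls a quotient, which requires a small perturbation. Changing the weights once and working with log-odds avoids the quotient.

**Theorem 3** (Continuity without a smallness hypothesis)**.** *Let $S$ be discrete, and suppose all supported propensities lie in $[\eta,1-\eta]$, where $0<\eta\le1/2$. Put*

$$\Delta=\sup_{(z,u)\text{ supported}}\big\|P(S\mid z,u)-P(S\mid z)\big\|_1,\qquad \kappa=\frac{1-2\eta}{\eta(1-\eta)}.$$

*Then*

$$\Gamma_{\mathcal Z}\le\Gamma_{\mathcal S}\,e^{\kappa\Delta},\tag{1}$$

*and $\kappa$ cannot be replaced by a smaller constant depending only on $\eta$. In particular, for $\Delta<\eta^3/(1-\eta)$,*

$$\Gamma_{\mathcal Z}\le\Gamma_{\mathcal S}+\frac{(1+\Gamma_{\mathcal S})(1-\eta)}{\eta^3-(1-\eta)\Delta}\,\Delta.\tag{2}$$

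The proof is in Appendix C. Inequality (2) is Theorem 3 of Wang et al. For fixed $\Gamma_{\mathcal S}$ and small $\eta$, its slope at $\Delta=0$ has order $\eta^{-3}$, while that of (1) has order $\eta^{-1}$.

## 5 Related Work

**Compression and sensitivity analysis.** The setting, the statement of Theorem 1 and the argument for part (b) are due to Wang et al. [2026]. Our example is closest to their two-state one: deleting our middle point leaves a two-state example whose mixing weights are $0$ and $1$. The middle point is what makes (c) possible. They give no explicit example for (c), although the six-point construction in their Appendix B.1, built for another purpose, would also give its marginal-model assertion. Our proof of Theorem 3 borrows the concave function from their Lemma 4 and the intermediate mixture from their Proposition 7. Melnychuk et al. [2024] earlier used the marginal model to bound the bias caused by covariates that a representation discards.

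**Pooling and collapsibility.** That pooling strata can create or alter an association goes back to Yule [1903] and Simpson [1951]. Wermuth [1987] studies when odds ratios survive pooling. Theorem 1(a) is an instance of this classical phenomenon, applied to the association between $U$ and $A$.

**Sensitivity models.** The pairwise and marginal models are those of Rosenbaum [2002] and Tan [2006]. Zhao et al. [2019, Section 7.2] compare them, and the obstruction at $G>g^2$ in Proposition 2 is their observation. Appendix B is an elementary case of the likelihood-ratio argument of Yadlowsky et al. [2018, Section 2.1].

## 6 Conclusion

Compression can break a pairwise sensitivity bound without changing any action probability. The odds $1/3$ and $3$ are each within a factor $3$ of $1$, but differ from each other by a factor $9$. Putting them in one cell therefore breaks the pairwise model while leaving the marginal model valid.

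**Limitations and future work.** The original proof was already elementary, so the gain is the removal of its calculation and the treatment of all clauses with one example. Proposition 2 establishes minimality of support, which is only one measure of simplicity. We have not determined the best constant in (1) for a fixed $\Gamma_{\mathcal S}>1$, and we do not address multi-step problems or trained encoders.

## A Proof of Proposition 2

Two odds within a factor $g$ of the same number are within a factor $g^2$ of each other. With Theorem 1(b), this gives

$$P^\dagger\in\mathcal M(g,\mathcal Z)\quad\Longrightarrow\quad\Gamma_{\mathcal Z}\le\Gamma^\dagger_{\mathcal Z}\le g^2.\tag{3}$$

**Minimal support.** Under the hypotheses of (i), (3) gives $\Gamma_{\mathcal S}<\Gamma_{\mathcal S}^2$, so $\Gamma_{\mathcal S}>1$. Thus two supported pairs share a state. If there were no third pair, $S$ would be constant and $\Gamma_{\mathcal Z}$ would equal $\Gamma_{\mathcal S}$.

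**Attainable levels.** Keep $S=\mathbf 1\{U=3\}$ and $\phi\equiv0$, and give $U=1,2,3$ the propensities $p_1,p_2,p_3$ with odds $1,g,G$. For any law of $U$ with three positive masses, $\Gamma_{\mathcal S}=g$ and $\Gamma_{\mathcal Z}=G$.

If $G\le g^2$, then $g>1$ and $p_1<p_2<p_3$. Take masses proportional to $(p_3-p_2,\ 1,\ p_2-p_1)$, so that $P(A=1)=p_2$. The three odds divided by $\operatorname{odds}(p_2)$ are $1/g,\ 1,\ G/g$, all in $[1/g,g]$. Hence $P^\dagger\in\mathcal M(g,\mathcal Z)$. If $G>g^2$, then (3) excludes membership. $\square$

## B Proof of the Bound in Remark 2

Take any DGP in $\mathcal R(3,\mathcal Z)$, with hidden variable $W$. Put

$$\pi=P(A=1\mid W),\qquad r=\mathbb E[R\mid A=1,W]\in[0,1],\qquad \rho=(1-\pi)/\pi.$$

Its value is $v=\mathbb E[r]$. The pairwise constraint gives $\rho\in[c,3c]$ almost surely for some $c>0$. Compatibility gives

$$\mathbb E[\pi r]=P(A=1,R=1)=\tfrac14,\qquad \mathbb E[\pi(1-r)]=P(A=1,R=0)=\tfrac14.$$

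Since $1-\pi=\rho\pi$,

$$v-\tfrac14=\mathbb E[\rho\pi r]\ge\tfrac c4,\qquad \tfrac34-v=\mathbb E[\rho\pi(1-r)]\le\tfrac{3c}4.$$

Therefore $\tfrac34-v\le3(v-\tfrac14)$, that is, $v\ge\tfrac38$. $\square$

## C Proof of Theorem 3

**The exponential bound.** Fix supported $(z,u)$ and $(z,u')$, with latent propensities $p$ and $q$ respectively. Let $w_s=P(s\mid z,u)$ and $w'_s=P(s\mid z,u')$, so that $\|w-w'\|_1\le2\Delta$. For states with $w_s+w'_s>0$, put $q_s=\pi_b(1\mid s,u')$ if $w'_s>0$, and $q_s=\pi_b(1\mid s,u)$ otherwise. Then $q_s\in[\eta,1-\eta]$ and $q=\sum_s w'_sq_s$. Let $m=\sum_sw_sq_s$.

The map $h(x)=\Gamma_{\mathcal S}x/(1+(\Gamma_{\mathcal S}-1)x)$ multiplies odds by $\Gamma_{\mathcal S}\ge1$, so $\pi_b(1\mid s,u)\le h(q_s)$ whenever $w_s>0$. It is concave on $[0,1]$, because its derivative $\Gamma_{\mathcal S}/(1+(\Gamma_{\mathcal S}-1)x)^2$ is nonincreasing. Hence

$$p\le\sum_sw_sh(q_s)\le h(m).$$

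Since $w$ and $w'$ both sum to one,

$$|m-q|=\Big|\sum_s(w_s-w'_s)\big(q_s-\tfrac12\big)\Big|\le(1-2\eta)\Delta.$$

On $[\eta,1-\eta]$, the derivative of $\log\operatorname{odds}(x)$ is $1/(x(1-x))\le1/(\eta(1-\eta))$. Therefore

$$\operatorname{odds}(p)\le\Gamma_{\mathcal S}\operatorname{odds}(m)\le\Gamma_{\mathcal S}\,e^{\kappa\Delta}\operatorname{odds}(q),$$

which proves (1).

**Recovering the original bound.** Let $c=\eta^3/(1-\eta)$. Then $\kappa c=(1-2\eta)\eta^2/(1-\eta)^2\le1$. For $\Delta<c$,

$$e^{\kappa\Delta}\le e^{\Delta/c}\le\frac1{1-\Delta/c}=1+\frac{\Delta}{c-\Delta}.$$

The right side of (2) equals $\Gamma_{\mathcal S}+(1+\Gamma_{\mathcal S})\Delta/(c-\Delta)$, so (1) implies (2).

**Optimality of $\kappa$.** Merge two states whose propensities are $\eta$ and $1-\eta$ regardless of $U$. Let $U$ be a fair bit, with state distributions $(1,0)$ and $(1-\delta,\delta)$ under its two values. Then $\Gamma_{\mathcal S}=1$ and $\Delta=\delta$, and the latent propensities are $\eta$ and $\eta+(1-2\eta)\delta$. Hence $\log\Gamma_{\mathcal Z}=\kappa\delta+O(\delta^2)$ as $\delta\downarrow0$. $\square$
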